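# Optimal nested solutions for maximum DS decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $g$ be monotone submodular functions, and let $c_g$ be the curvature of $g$. The Conditioned Greedy algorithm finds a set $S$ of at most $k$ elements with $f(S)-(1-c_g)g(S)\ge(1-e^{-1})f(OPT)-g(OPT)$, using parameters that depend on $k$. We ask whether one nested sequence of sets can meet this guarantee for all $k$ at once. Earlier nested solutions have the coefficient $1/2$ in place of $1-e^{-1}$. We prove that a random nested sequence attains $1-e^{-1}$ in expectation, and that this is optimal even with unlimited computation. More generally, if $g(OPT)$ has coefficient $\beta\le1$, the optimal coefficient of $f(OPT)$ is $\beta(1-e^{-1/\beta})$. To come within $\varepsilon$ of it, $\Theta(1/\varepsilon)$ equally likely sequences are necessary and sufficient, and they can be computed in polynomial time with a demand oracle. The curvature can be removed at no loss if the cardinality constraints hold in expectation, and at a constant-factor loss if they must always hold.

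**Keywords:** DS decomposition · Incremental maximization · Conditioned Rotation

## 1 Introduction

Nemhauser et al. (1978) [12] proved that the greedy algorithm is a $(1-e^{-1})$-approximation for maximizing a monotone submodular function under a cardinality constraint. The algorithm uses the cardinality $k$ only to decide when to stop. Its solutions are therefore nested, and a user whose budget grows never has to undo a purchase.

Objectives that are not submodular can be approached through DS decomposition.

**Lemma 1.** *(Iyer and Bilmes (2012) [10]) Every set function $h:2^\Omega\to\mathbb R$ equals $f-g$ for some monotone non-decreasing submodular functions $f$ and $g$.*

Throughout, $n=|\Omega|$, $f(\emptyset)=g(\emptyset)=0$ and $f(v\mid S)=f(S\cup\{v\})-f(S)$. The curvature of $g$ is $c_g=1-\min_{v:\,g(v)>0}g(v\mid\Omega\setminus v)/g(v)$, with $c_g=0$ if $g=0$.

Chen, Yang, Gao and Jin (2020) [4] introduced Conditioned Greedy, which scores an element $v$ by $A(i+1)f(v\mid S_i)-B(i+1)g(v\mid\Omega\setminus v)$ in iteration $i$. Against a set $O$ with $|O|\le k$, their two choices of parameters give

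$$f(S)-(e^{-1}-c_g)g(S)\ge(1-e^{-1})[f(O)-g(O)],\tag{1}$$

$$f(S)-(1-c_g)g(S)\ge(1-e^{-1})f(O)-g(O).\tag{2}$$

The first choice has $A=B$. The common factor cancels, so the solutions are nested, but (1) counts only a fraction of their cost even when $g$ is modular. The second choice counts a modular cost in full, but its ratio $A(i)/B(i)=(1-1/k)^{k-i}$ depends on $k$ from the first iteration.

In this paper we ask whether (2) can hold for all $k$ along one nested sequence. The obstacle is sunk cost. A small budget may force the purchase of expensive elements, which a larger budget makes redundant but does not refund. Our contributions are as follows.

- **Conditioned Rotation.** For every $\beta\in(0,1]$ there is a random nested sequence with $|S_k|\le k$ such that, for all $k$ and all $|O|\le k$,
$$E[f(S_k)-(1-c_g)g(S_k)]\ge\beta(1-e^{-1/\beta})f(O)-\beta g(O).$$
- **Two special cases.** Nested solutions satisfy (2), and also a stronger form of (1), in expectation.
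- **Removing the curvature.** If only $E|S_k|\le k$ is required, the same bound holds for $E[f(S_k)-g(S_k)]$. If $|S_k|\le k$ is required, we obtain $0.257f(O)-g(O)$.
- **Two hard instances.** The coefficient $\beta(1-e^{-1/\beta})$ is optimal. For $\beta=1$, a deterministic sequence cannot exceed $1/2$, and it cannot exceed $1/4$ once the curvature is removed.

As is usual in incremental maximization, our algorithms may use optimal solutions for single cardinalities. The main algorithm is polynomial with a demand oracle. We do not claim polynomial time with value queries alone.

Section 2 reviews related works. Section 3 presents and analyzes Conditioned Rotation, and Section 4 gives its special cases. Section 5 removes the curvature, Section 6 gives the hard instances, and Section 7 concludes.

## 2 Related Works

For modular $g$ and known $k$, Sviridenko et al. (2017) [14] obtained $(1-e^{-1})f(O)-g(O)$ up to a small error. Harshaw et al. (2019) [9] obtained it with Distorted Greedy, on which [4] builds. Nikolakaki et al. (2021) [13] showed that running greedy on $f-2g$ gives $\frac12f(O)-g(O)$. Their solutions are nested, and this is the best published guarantee for nested solutions that we know.

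Bernstein et al. (2017) [2] developed incremental maximization for monotone objectives, and Disser et al. (2023) [6] studied randomized scaling in that framework. For monotone submodular objectives, Bienkowski et al. (2026) [3] improved the greedy competitive ratio $e/(e-1)$ to about $1.373$. Their bound is stronger than ours when $g=0$, but these results do not allow a subtracted cost.

We borrow several ideas. The exponentially weighted average in Section 3 was used by Feldman et al. (2009) [8] for online assignment with free disposal. The constant $1-(1+1/N)^{-N}$ goes back to the online $b$-matching algorithm of Kalyanasundaram and Pruhs (2000) [11]. Randomizing the moments of costly replacements appears in the buyback algorithm of Ashwinkumar and Kleinberg (2009) [1]. The ordering in Lemma 4 is the greedy order of [2], and Theorems 4 and 6 adapt arguments from online bidding, for which see Chrobak et al. (2008) [5]. The main new step, in Lemma 3 and Theorem 1, shows that replaced sets can stay in the solution and occupy its capacity without lowering the limiting coefficient.

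## 3 Conditioned Rotation Algorithm

**Definition 1.** *A chain is a sequence $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_n\subseteq\Omega$. It is feasible if $|S_k|\le k$ for all $k$.*

We work with a non-negative cost function $c$ with $c(\emptyset)=0$. It will later be either $g$ or a modular lower bound of $g$.

**Definition 2.** *For $\beta\in(0,1]$ and an integer $N\ge1$, define*

$$q=1+\frac1{\beta N},\qquad \rho=q^{-N},\qquad \alpha=\alpha_N=\beta(1-\rho),\qquad w_a=\frac{\rho q^{a-1}}N\quad(1\le a\le N).$$

*The benchmark of a set $O$ is $b(O)=\alpha f(O)-\beta c(O)$.*

The weights $w_a$ are increasing, their sum is $\alpha\le1$, and $qw_N=1/N$. Write $\alpha^*=\beta(1-e^{-1/\beta})$. Then $\alpha_N<\alpha^*\le1-e^{-1}$, and $\alpha^*-\alpha_N=\Theta(1/N)$ for fixed $\beta$.

The algorithm keeps $N$ *tracks* in positions $1,\dots,N$. Each track receives a sequence of sets and will become one chain. Its *level* is the $f$-value of the last set it received. A number $Q$ records how much of the benchmark is already secured. Initially all levels and $Q$ are $0$.

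> **Algorithm 1: Serve$(O)$**
> Input: a set $O$ with $b(O)>Q$
> 1. $p\leftarrow\rho f(O)+Q/\beta$
> 2. Among the tracks of level at most $p$, take the one in the largest position. Let $x$ be its level.
> 3. Give $O$ to this track and set its level to $f(O)$.
> 4. Move this track to position $1$, keeping the order of the others.
> 5. $Q\leftarrow Q+(p-x)/N$

> **Algorithm 2: Conditioned Rotation**
> Input: $\beta$, $N$, and for each $j\in\{1,\dots,n\}$ a maximizer $O^{(j)}$ of $b$ among the sets of size $j$
> 1. While $\sigma(Q):=\max\{0,\ \max_j (b(O^{(j)})-Q)/j\}$ is positive
> 2. &emsp;Call Serve$(O^{(j)})$ for the largest $j$ attaining the maximum
> 3. End while
> 4. Return the tracks

The following inequality is used both here and in Section 6.

**Lemma 2.** *Suppose $y_j\ge y_a$ for all $j>a$, and let $y'=(F,y_1,\dots,y_{a-1},y_{a+1},\dots,y_N)$. Then*

$$\sum_jw_jy'_j\le q\sum_jw_jy_j+\frac{\rho F-y_a}N.$$

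*Proof.* Since $w_1=\rho/N$ and $w_{j+1}=qw_j$,

$$q\sum_jw_jy_j+\frac{\rho F}N-\sum_jw_jy'_j=qw_ay_a+(q-1)\sum_{j>a}w_jy_j\ge qw_Ny_a=\frac{y_a}N.\qquad\square$$

For the $i$-th call of Serve, let $O_i,p_i,x_i$ be its values, and let $Q_i$ be the value of $Q$ before the call. Put

$$k_i=|O_i|,\qquad \Delta_i=Q_{i+1}-Q_i,\qquad G_i=f(O_i)-x_i-c(O_i).$$

We write $y_a$ for the current level in position $a$.

**Property 1.** *In any sequence of calls of Serve, line 2 always finds a track, and*

- *(a) $\sum_aw_ay_a\le Q$ before and after every call;*
- *(b) $Q_i/\alpha<p_i<f(O_i)$ and $\Delta_i\ge0$;*
- *(c) $G_i=N\Delta_i+(b(O_i)-Q_i)/\beta$.*

*Proof.* We have $\alpha f(O_i)\ge b(O_i)>Q_i$ and $p_i=\rho f(O_i)+(1-\rho)Q_i/\alpha$. This gives the bounds on $p_i$.

Statement (a) holds initially. If it holds before call $i$, some level is at most $Q_i/\alpha<p_i$, so a track is found and $\Delta_i\ge0$. The tracks in larger positions have levels above $p_i\ge x_i$. By Lemma 2, the new weighted sum is at most $qQ_i+(\rho f(O_i)-x_i)/N=Q_{i+1}$.

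Statement (c) follows by substituting the definitions. □

Every call strictly raises the level of its track. Hence Algorithm 2 stops after $m\le Nn$ calls. For this algorithm, put $\sigma_i=\sigma(Q_i)$ and $d_i=\sigma_i-\sigma_{i+1}\ge0$. We have $\sigma_{m+1}=0$, and we set $k_{m+1}=\infty$.

**Property 2.** *In Algorithm 2,*

- *(a) $b(O)\le Q_i+\sigma_i|O|$ for all $O$ and $i\le m+1$, with equality for $O=O_i$ when $i\le m$;*
- *(b) $k_1\le\dots\le k_m$, and $d_i=\mu_i\Delta_i$ for some $\mu_i\in[1/k_{i+1},1/k_i]$;*
- *(c) $G_i\ge N\Delta_i+\sigma_ik_i$;*
- *(d) $b(O)\le\sum_i\min\{\Delta_i,td_i\}$ whenever $|O|\le t$.*

*Proof.* Statement (a) is the definition of $\sigma$. It shows that $k_i$ is the largest maximizer of $b(O^{(j)})-\sigma_ij$, which cannot decrease as $\sigma_i$ decreases. Applying (a) to $O_i$ at index $i+1$ gives $k_id_i\le\Delta_i$. For $i<m$, applying it to $O_{i+1}$ at index $i$ gives $\Delta_i\le k_{i+1}d_i$. This proves (b).

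Statement (c) follows from Property 1(c) and $\beta\le1$.

For (d), let $j$ be the first index with $t\mu_j<1$, or $m+1$ if there is none. The $\mu_i$ are non-increasing, so the sum equals $Q_j+t\sigma_j$, and (a) applies. □

The condition in line 2 of Serve may pass over some tracks and serve another one repeatedly. This is harmful, because a recently served track has less free capacity. The next lemma shows that the earlier calls pay for the repetitions, up to a small error.

Fix an index $s$. A call $i\ge s$ is a *repeat* if its track was also served in one of the calls $s,\dots,i-1$. Let $\chi_i=1$ for a repeat and $\chi_i=0$ otherwise. Let $\nu_i$ be the number of distinct tracks served in calls $s,\dots,i$.

**Lemma 3.** *For every $s\le m$,*

$$\sum_{i=s}^m\Big(\nu_i-N\chi_i+\frac1\alpha\Big)d_i\ge0.$$

*Proof.* Put $C_u=\sum_{i=s}^u(\nu_i-N\chi_i)\Delta_i$. The numbers $\mu_i$ are non-negative and non-increasing. By summation by parts, it suffices to prove

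$$C_u+\frac{Q_{u+1}-Q_s}\alpha\ge0\qquad(s\le u\le m).\tag{3}$$

The left side starts from $0$ and can decrease only at a repeat, so we need to check only repeats.

Let $U_u$ be the set of tracks not served in calls $s,\dots,u$. After call $u$ they occupy the positions larger than $\nu_u$. Define

$$X_u=\sum_{r\in U_u}\big(\alpha\cdot\mathrm{level}(r)-Q_{u+1}\big).$$

If $u$ is a repeat, then $U_u=U_{u-1}$, and every track in this set is passed over. Its level therefore exceeds $p_u>Q_u/\alpha$, so all terms of $X_{u-1}$ are positive.

*Step 1: $C_u-X_u$ is non-decreasing.* At a repeat, both quantities fall by $|U_u|\Delta_u$. At any other call, $C$ rises by $\nu_u\Delta_u$ and $X$ changes by $Q_u-\alpha x_u-(N-\nu_u)\Delta_u$. So $C-X$ changes by

$$N\Delta_u-\alpha(Q_u/\alpha-x_u).$$

This is non-negative, because $N\Delta_u=p_u-x_u\ge\max\{0,Q_u/\alpha-x_u\}$ and $\alpha\le1$.

*Step 2: $C_{v-1}\ge X_{v-1}$ for the first repeat $v$.* Consider the levels just before call $v$, and put $\nu=\nu_{v-1}=v-s$. The track served in call $j\in\{s,\dots,v-1\}$ has level above $Q_j/\alpha$. Property 1(a) gives $\sum_aw_a(\alpha y_a-Q_v)\le0$. Since the weights increase,

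$$w_\nu X_{v-1}\le\sum_{a>\nu}w_a(\alpha y_a-Q_v)\le\sum_{a\le\nu}w_a(Q_v-\alpha y_a)\le w_\nu\sum_{j=s}^{v-1}(Q_v-Q_j).$$

The last sum equals $\sum_{i=s}^{v-1}(i-s+1)\Delta_i=C_{v-1}$.

*Step 3: (3) holds at every repeat $u$.* Steps 1 and 2 give

$$C_u\ge X_u=X_{u-1}-|U_u|\Delta_u\ge-|U_u|\Delta_u.$$

Just before call $u$, every track outside $U_u$ has level at least $Q_s/\alpha$. In particular $x_u\ge Q_s/\alpha$. The tracks in $U_u$ have levels above $p_u$, and their positions have total weight at least $\alpha|U_u|/N$. By Property 1(a),

$$Q_u-Q_s\ge\sum_aw_a\Big(y_a-\frac{Q_s}\alpha\Big)\ge\frac{\alpha|U_u|}N(p_u-x_u)=\alpha|U_u|\Delta_u.$$

The last two displays give (3). □

We now turn the tracks into feasible chains.

**Definition 3.** *The window of call $i$ is $(T_i^-,T_i]$. Here $T_i^-$ is the end of the previous window on the same track, or $0$ if there is none, and*

$$T_i=\min\{T_i^-+k_i,\ k_{i+1}\}.$$

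*Its elapsed length at time $t$ is $\lambda_i(t)=\min\{t,T_i\}-\min\{t,T_i^-\}$.*

We have $k_i\le T_i\le k_{i+1}$. Hence $T_1\le\dots\le T_m$ and $0\le T_i-T_i^-\le k_i$.

**Lemma 4.** *If $c$ is modular, each track has a feasible chain such that, for every $t$,*

$$f(S_t)-c(S_t)\ge\sum_{i\text{ on the track}}\frac{G_i}{k_i}\lambda_i(t).$$

*Proof.* For $y\ge0$, let $h_y(S)=\min\{f(S),y\}-c(S)$. This function is submodular in $S$, non-decreasing in $y$, and at most $f-c$.

We build the chain window by window. Suppose that the set $S$ at time $T_i^-$ satisfies $h_{x_i}(S)\ge H$, where $H$ is the total contribution of the earlier windows. For the first window this holds with $S=\emptyset$ and $H=0$. Put $F=f(O_i)>x_i$. Then

$$h_F(S)\ge H,\qquad h_F(S\cup O_i)\ge F-c(O_i)-c(S)\ge G_i+h_{x_i}(S)\ge G_i+H.$$

The function $\varphi(A)=h_F(S\cup A)-h_F(S)$ is submodular with $\varphi(\emptyset)=0$. So every non-empty $A$ has an element $v$ with $\varphi(A\setminus v)\ge(1-1/|A|)\varphi(A)$. Deleting such elements from $O_i$ one at a time gives nested sets $A_j$ with $|A_j|=j$ and $\varphi(A_j)\ge(j/k_i)\varphi(O_i)$. Therefore

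$$h_F(S\cup A_j)\ge\Big(1-\frac j{k_i}\Big)h_F(S)+\frac j{k_i}h_F(S\cup O_i)\ge H+\frac j{k_i}G_i.$$

Use $S\cup A_j$ at time $T_i^-+j$ for $0\le j\le T_i-T_i^-$. The next call on this track replaces the level $F$, so the induction continues. After its last window the chain stays constant. □

**Theorem 1.** *Let $c$ be modular, and choose one of the $N$ chains of Lemma 4 uniformly at random. For all $t$ and all $|O|\le t$,*

$$E[f(S_t)-c(S_t)]\ge\Big(\alpha_N-\frac1N\Big)f(O)-\beta c(O).$$

*Proof.* Denote the left side by $\Pi$, and write $\lambda_i=\lambda_i(t)$. Lemma 4 and Property 2(c) give

$$\Pi\ge\sum_i\frac{\Delta_i\lambda_i}{k_i}+\frac1N\sum_i\sigma_i\lambda_i.\tag{4}$$

In particular $\Pi\ge0$, so we may assume $\alpha N\ge1$.

We claim that, for every integer $\tau\ge1$,

$$\frac1N\sum_{i:\,T_i^-<\tau\le T_i}\sigma_i\ \ge\sum_{i:\,T_i^-\ge\tau}d_i-\frac1{\alpha N}\sum_{i:\,T_i\ge\tau}d_i.\tag{5}$$

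If no $T_i$ reaches $\tau$, all three sums are empty. Otherwise let $s$ be the first index with $T_s\ge\tau$. Since the $T_i$ are non-decreasing, $T_i\ge\tau$ holds exactly when $i\ge s$, and $T_i^-\ge\tau$ holds exactly when $i$ is a repeat with respect to $s$. The sum on the left thus runs over the calls $i\ge s$ that are not repeats. As $\sigma_i=\sum_{j\ge i}d_j$, this sum equals $\sum_{j\ge s}\nu_jd_j$. So (5) is Lemma 3.

Sum (5) over $\tau=1,\dots,t$ and substitute into (4). With $V_i=\Delta_i\lambda_i/k_i+d_i\min\{t,T_i^-\}$, we get

$$\Pi\ge\sum_iV_i-\frac1{\alpha N}\sum_id_i\min\{t,T_i\}.$$

Since $\Delta_i/k_i\ge d_i$, we have $V_i\ge d_i\min\{t,T_i\}$. We also have $V_i\ge\min\{\Delta_i,td_i\}$, by three cases.

- If $t\le T_i$, then $V_i\ge td_i$.
- If $t>T_i=k_{i+1}$, then $V_i\ge k_{i+1}d_i\ge\Delta_i$.
- If $t>T_i=T_i^-+k_i$, then $\lambda_i=k_i$ and $V_i\ge\Delta_i$.

By Property 2(d),

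$$\Pi\ge\Big(1-\frac1{\alpha N}\Big)\sum_iV_i\ge\Big(1-\frac1{\alpha N}\Big)b(O)\ge\Big(\alpha-\frac1N\Big)f(O)-\beta c(O).\qquad\square$$

**Theorem 2.** *For monotone submodular $f,g$ and every $\beta\in(0,1]$, there is a random feasible chain such that, for all $k$ and all $|O|\le k$,*

$$E[f(S_k)-(1-c_g)g(S_k)]\ge\beta(1-e^{-1/\beta})f(O)-\beta g(O).$$

*Proof.* As in [4], take $c(S)=\sum_{v\in S}g(v\mid\Omega\setminus v)$. Submodularity and the definition of curvature give $(1-c_g)g\le c\le g$. So Theorem 1 gives the claim with the coefficient $\alpha_N-1/N$, which tends to $\alpha^*$.

There are finitely many feasible chains, so the distributions for $N=1,2,\dots$ have a convergent subsequence. Its limit satisfies all the required inequalities. □

**Remark.** A demand oracle returns a maximizer of $f(O)-\sum_{v\in O}\pi_v$ for given prices $\pi_v\ge0$. For modular $c$, one such query maximizes $b(O)-\sigma|O|$ for any $\sigma\ge0$. Algorithm 2 uses only vertices on the increasing part of the upper concave hull of the points $(|O|,b(O))$.

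These vertices are found by the method of Eisner and Severance (1976) [7]. Start from $\emptyset$ and a maximizer of $b$, and repeatedly query the slope of a chord between consecutive known points. Each query finds a new point or confirms a chord, so $O(n)$ demand queries suffice. The rest of the construction in Theorem 1 takes time polynomial in $n$ and $N$.

## 4 Two Special Cases for Conditioned Rotation

Taking $\beta=1$ gives nested counterparts of both guarantees of [4].

### 4.1 Case 1

Apply Theorem 2 to $f$ and $(1-e^{-1})g$. Scaling does not change the curvature.

**Corollary 1.** *Some random feasible chain satisfies, for all $k$ and all $|O|\le k$,*

$$E[f(S_k)-(1-e^{-1})(1-c_g)g(S_k)]\ge(1-e^{-1})[f(O)-g(O)].$$

Since $(1-e^{-1})(1-c_g)>e^{-1}-c_g$, this counts more of the solution's cost than (1) does.

### 4.2 Case 2

Applying Theorem 2 to $f$ and $g$ answers the question of the introduction.

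**Corollary 2.** *Some random feasible chain satisfies, for all $k$ and all $|O|\le k$,*

$$E[f(S_k)-(1-c_g)g(S_k)]\ge(1-e^{-1})f(O)-g(O).$$

*In particular, if $g$ is modular, then $E[f(S_k)-g(S_k)]\ge(1-e^{-1})f(O)-g(O)$.*

## 5 Curvature-Free Conditioned Rotation Algorithm

Properties 1 and 2 do not need a modular cost, so we now take $c=g$. If $S$ is the union of the sets that a track has received so far, then monotonicity of $f$ and subadditivity of $g$ give

$$f(S)-g(S)\ge\sum_{i\text{ on the track so far}}G_i,\tag{6}$$

because the terms $f(O_i)-x_i$ telescope. A part of $O_i$ may now cost as much as all of it, so we add whole sets.

**Theorem 3.** *For every $\beta\in(0,1]$ there is a random chain such that, for all $k$ and all $|O|\le k$,*

$$E|S_k|\le k\qquad\text{and}\qquad E[f(S_k)-g(S_k)]\ge\beta(1-e^{-1/\beta})f(O)-\beta g(O).$$

*Proof.* Run Algorithm 2 and put $K_i=\frac1N\sum_{j<i}k_j$. Independently choose a uniform track and a uniform $\xi\in(0,1]$. Let $S_k$ be the union of those sets $O_i$ on the chosen track for which $K_i+\xi k_i/N\le k$.

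Suppose $k=K_i+\theta k_i/N$ with $i\le m$ and $0\le\theta<1$. Each call before $i$ contributes with probability $1/N$, call $i$ contributes with probability $\theta/N$, and no later call contributes. Hence $E|S_k|\le k$. By (6) and Property 2,

$$E[f(S_k)-g(S_k)]\ge\frac1N\Big(\sum_{j<i}G_j+\theta G_i\Big)\ge Q_i+\sigma_ik\ge b(O).$$

If $k\ge K_{m+1}$, the expected size is at most $K_{m+1}$, and the expected value is at least $Q_{m+1}\ge b(O)$. Finally, let $N\to\infty$ as in Theorem 2. □

To meet the cardinality constraints in every outcome, we feed Serve from a random geometric grid.

**Theorem 4.** *Let $\gamma=25/(49\ln3.5)$. For every $\beta\in(0,1]$ there is a random feasible chain such that, for all $k$ and all $|O|\le k$,*

$$E[f(S_k)-g(S_k)]\ge\gamma\beta(1-e^{-1/\beta})f(O)-\beta g(O).$$

*For $\beta=1$ the coefficient of $f(O)$ exceeds $0.257$.*

*Proof.* Let $R=3.5$, choose $\theta,\xi\in(0,1)$ independently and uniformly, and put $t_j=\lceil R^{j+\theta}-\xi\rceil$ for $j\in\mathbb Z$. Then $t_j=0$ for all sufficiently negative $j$, and $E[t_j\mid\theta]=R^{j+\theta}$.

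Process the indices with $0<t_j\le n$ in increasing order. At stage $j$, let $P_j$ maximize $b$ among the sets of size at most $t_j-t_{j-1}$, and call Serve$(P_j)$ while $b(P_j)>Q$. Each track receives $P_j$ at most once, and adds it at time $t_j$. All $N$ chains are feasible. By (6) and Property 1(c), their average value at any time $k\ge t_j$ is at least the current $Q$, and hence at least $b(P_j)$. This also holds when $t_j=0$, with $P_j=\emptyset$.

Fix $k\ge1$ and $O$. Let $J$ be the largest index with $R^{J+\theta}\le k$, so that $t_J\le k$, and put $D=t_J-t_{J-1}$. By submodularity, $O$ has a subset of size at most $D$ and $f$-value at least $(D/k)f(O)$. Its cost is at most $g(O)$. Thus

$$b(P_J)\ge\alpha\frac Dkf(O)-\beta g(O).$$

The number $\log_Rk-J-\theta$ is uniform on $[0,1)$. Therefore

$$E[D/k]=\Big(1-\frac1R\Big)\int_0^1R^{-u}\,du=\frac{(1-1/R)^2}{\ln R}=\gamma.$$

Choose a uniform track and let $N\to\infty$. □

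## 6 Two Hard Instances for Nested Solutions

Both bounds in this section hold regardless of running time.

### 6.1 Case 1: modular cost

**Theorem 5.** *For every $\beta\in(0,1]$ and $\varepsilon\in(0,1)$ there are a monotone submodular $f$ and a non-negative modular $g$ with the following property. Suppose a random chain satisfies*

$$E|S_k|\le k\qquad\text{and}\qquad E[f(S_k)-g(S_k)]\ge\alpha'f(O)-\beta g(O)$$

*for all $k$ and all $|O|\le k$. Then $\alpha'<\alpha^*+\varepsilon$. If it is uniform on a list of $N$ chains, then $\alpha'<\alpha_N+\varepsilon$.*

*Proof.* Let $M=\lceil4/\varepsilon\rceil$. The ground set consists of disjoint classes $\Omega_1,\dots,\Omega_M$ with $|\Omega_j|=M^j$. Put $\theta_j(S)=|S\cap\Omega_j|/M^j$ and $\pi_j=(1-j/M)/\beta$, and define

$$f(S)=1-\prod_j(1-\theta_j(S)),\qquad g(S)=\sum_j\pi_j\theta_j(S).$$

The value $f(S)$ is the probability that $S$ meets a random set with one uniform element from each class. So $f$ is monotone and submodular. Also $f(\Omega_j)=1$ and $g(\Omega_j)=\pi_j$.

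We show that, for every $N$, no uniform distribution on $N$ chains satisfies

$$E|S_{M^j}|\le2M^j,\qquad E[f(S_{M^j})-g(S_{M^j})]\ge\alpha_N+\frac3M-\beta\pi_j\qquad(1\le j\le M).\tag{7}$$

This gives the second claim directly. It also gives the first: if $\alpha'\ge\alpha^*+\varepsilon$, a close enough rational approximation of the distribution satisfies (7), with $N$ its common denominator.

Assume (7). In each chain put $S'_j=S_{M^j}\cap(\Omega_1\cup\dots\cup\Omega_j)$ and $S'_0=\emptyset$. These sets are nested. Each discarded element has $f$-value at most $M^{-j-1}$, so

$$E[f(S'_j)-g(S'_j)]\ge\alpha_N+\frac1M-\beta\pi_j\qquad(1\le j\le M).\tag{8}$$

For a list of $N$ sets, let $\Pi$ be the average of $f-g$. Sort their residuals $1-f$ as $y_1\le\dots\le y_N$, and put $\Psi=\sum_aw_ay_a$. This is the maximum of the weighted sum over all orders, so it is convex and non-decreasing in the residuals. Let $\Psi_j$ be its value on the sets $S'_j$. We prove by induction that

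$$\Psi_j\le1-\frac{j+1}M\qquad(0\le j\le M).\tag{9}$$

For $j=0$ we have $\Psi_0=\alpha_N\le1-1/M$. For $j\ge1$, build the $N$ sets $S'_j$ from empty sets. Take the classes in the order $l=1,\dots,j$, and within a class treat one chain at a time. Initially $\Pi+\Psi=\alpha_N$. While class $l$ is being added, the sets contain the respective $S'_{l-1}$, so $\Psi\le\Psi_{l-1}\le\beta\pi_l$.

Suppose a set with residual $y$ receives a fraction $\theta$ of class $l$. Its residual becomes $(1-\theta)y$, and $\Pi$ changes by $\theta(y-\pi_l)/N$. By Lemma 2 with $F=0$, replacing $y$ by $0$ would change $\Psi$ by at most $(\Psi/\beta-y)/N\le(\pi_l-y)/N$. By convexity, the actual change is at most $\theta(\pi_l-y)/N$. So $\Pi+\Psi$ never increases.

It follows from (8) that $\Psi_j\le\beta\pi_j-1/M$, which is (9). For $j=M$ this says $\Psi_M<0$, a contradiction. □

**Corollary 3.** *The coefficient $\beta(1-e^{-1/\beta})$ in Theorems 2 and 3 is optimal. For fixed $\beta$, coming within $\varepsilon$ of it in Theorem 2 takes $\Theta(1/\varepsilon)$ equally likely chains.*

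*Proof.* Combine Theorems 1 and 5 with $\alpha^*-\alpha_N=\Theta(1/N)$. □

**Remark.** For $N=1$ and $\beta=1$ we have $\alpha_1=1/2$. So the algorithm of [13] is optimal among deterministic nested algorithms. In particular, no fixed parameters $A(i),B(i)$ that are independent of $k$ can give (2) for all $k$.

### 6.2 Case 2: submodular cost

Randomization is also necessary in Theorem 4.

**Theorem 6.** *For every $\alpha'\in(1/4,1]$ there are a non-negative modular $f$ and a monotone submodular $g$ such that no feasible chain satisfies $f(S_k)-g(S_k)\ge\alpha'f(O)-g(O)$ for all $k$ and all $|O|\le k$.*

*Proof.* Choose $\eta\in(1/4,\alpha')$ and a positive integer $l_0$ with $\kappa:=(1+1/l_0)/\eta<4$. Let $M$ be large, and put $R=M^2/(\alpha'-\eta)$. For $j\le M$, class $\Omega_j$ has $j$ elements, each of $f$-value $R^j$. The function $g$ charges $\eta jR^j$ once for every class $\Omega_j$ that the set meets.

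Suppose such a chain exists, and let $1\le k\le M$. Comparison with $O=\Omega_k$ gives $f(S_k)-g(S_k)\ge M^2R^{k-1}$. This exceeds the total value of the classes below $k$. So some class $l\ge k$ contributes positively, which means $|S_k\cap\Omega_l|>\eta l$.

While $l_i<M$, let $l_{i+1}$ be such a class for $k=l_i+1$. The sequence increases strictly and ends at $M$. Put $s_i=l_1+\dots+l_i$. Since the chain is nested and feasible, $\eta s_{i+1}\le l_i+1$, and hence $s_{i+1}\le\kappa l_i$.

For $i\ge2$ we have $l_i=s_i-s_{i-1}\le s_i^2/(4s_{i-1})$. Therefore

$$\frac{s_2}{s_1}\le\kappa,\qquad\frac{s_{i+1}}{s_i}\le\frac\kappa4\cdot\frac{s_i}{s_{i-1}}.$$

All these ratios exceed $1$, so the last index of the sequence is at most a number $I$ that depends only on $\kappa$. Since $l_{i+1}\le4l_i$, we get $M\le4^Il_0$. This is false for large $M$. □

## 7 Conclusions

The guarantee (2) of Conditioned Greedy holds in expectation for all cardinalities along one random nested sequence. Nestedness alone limits the coefficient to $1-e^{-1}$, or to $\beta(1-e^{-1/\beta})$ for a cost coefficient $\beta\le1$, and Conditioned Rotation attains this value in the limit. With cardinality constraints in expectation, the same value is optimal for the true objective $f-g$ at every curvature.

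Three questions remain. For the true objective with feasible chains and $\beta=1$, we have only placed the best coefficient between $0.257$ and $1-e^{-1}$. For exactly $N$ chains, Theorems 1 and 5 differ by $1/N$. Finally, the range $\beta>1$, which leads to the cost-free problem of [3], is not settled here.
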